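# Limits of Dynamic Modeling of Functional Snippets When Visit Times Depend on the Unobserved Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic differential equations make it possible to forecast individual trajectories from functional snippets with two measurements per subject. Zhou and Müller (2023) obtained polynomial rates when the second measurement is taken on schedule. We determine how far such rates extend when some subjects return early for reasons that depend on their unobserved path. In our setting $n$ subjects enter at independent uniform times in $[0,1]$, are measured without error, and are due back after $\Delta=1/K$. They return earlier with an unknown nonanticipating intensity between $\lambda=\eta K$ and $\Gamma\lambda$, for fixed $\eta>0$ and $\Gamma>1$. The target is the distribution at a fixed time $t\in[\Delta,1-\Delta]$ given the initial value.

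For nondegenerate Gaussian diffusions with bounded time-varying coefficients, the minimax Wasserstein risk has exact order $\Delta e^{-\lambda(1-t)}/\log n$ as long as $\lambda(1-t)\le(1/3-\varepsilon)\log n$. It is therefore logarithmic for a fixed schedule, however weak the dependence on the path. It also decays exponentially in $\lambda(1-t)$, and a backward recursion attains $n^{-1/3+o(1)}$ when $\lambda(1-t)\sim(\log n)/3$. For smooth elliptic non-Gaussian diffusions whose marginal densities have a Gaussian lower bound, we obtain a similar exponential term, with an exponent that becomes sharp as the smoothness increases.

## 1 Introduction

Accelerated longitudinal studies cover a long age range by following many subjects for a short time each. The resulting functional snippets contain no pairs of distant measurements, so long-range dependence has to be supplied by a model. Available models include semiparametric covariances (Lin and Wang, 2022) and Markov chains (Delaigle and Hall, 2016). Zhou and Müller (2023) use a stochastic differential equation (SDE) with time-varying coefficients. They regress each second measurement on the first and iterate the fitted mean and variance forward. For Gaussian processes they report the rate $n^{-1/2}$ with linear regression and $n^{-1/3}$ with local linear regression.

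Their recursion advances by the scheduled spacing between visits, although actual visits deviate from the schedule, as in their bone density data. Such deviations can be informative. A patient may come back early because of a deterioration that occurred after the first visit and was never recorded. This paper asks what any method can achieve in that situation.

Informative visits have a large literature. Inverse intensity weighting (Lin et al., 2004), extended to functional data by Sang et al. (2022), requires the visit intensity to depend on recorded information only. Smith et al. (2022) allow dependence on the current outcome through a sensitivity parameter that the analyst specifies. Among SDE methods, Mohammadi et al. (2021) treat sparse designs with observation times independent of the path, and Aue et al. (2026) study Gauss–Markov processes under outcome-dependent dropout. Duffie and Glynn (2004) allow state-dependent sampling of a parametric Markov process, and Li et al. (2014) consider endogenous times for high-frequency data. We are not aware of minimax results for time-varying dynamics observed in snippets under an unmodeled path-dependent visit mechanism.

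We find that the damage depends on how far enrollment extends *beyond* the forecast horizon. Visit timing can conceal a distortion of the dynamics, but a concealed distortion must grow exponentially with age. Subjects who are older than the target age therefore limit its size.

Our contributions, under the design of Section 2 and the conditions of Section 4, are as follows. First, we construct two Gaussian processes with different forecasts and almost identical snippets. This rules out every polynomial rate for a fixed schedule. Second, we give an estimator that matches this lower bound up to a constant, jointly in sample size and spacing, when $\lambda(1-t)\le(1/3-\varepsilon)\log n$. Third, we show that the exponential decay persists for smooth non-Gaussian diffusions.

Several ingredients are classical. Martingale estimating equations are used for diffusions by Bibby and Sørensen (1995) and for dropout by Diggle et al. (2007). Describing a stopping rule through the mass that has not yet stopped comes from Skorokhod embedding (Rost, 1971). Recovering harmonic functions from a stopped chain goes back at least to Lyons and Sullivan (1984). Our use of extreme quantiles is a form of identification at infinity (Chamberlain, 1986).

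Section 2 describes the model, Section 3 the estimators and Section 4 the results. Section 5 contains a discussion. Proofs are in the Supplementary Material.

## 2 Learning Dynamic Distributions From Path-Dependent Visits

### 2.1 Processes and visit rules

Let $K$ be an integer, $\Delta=1/K$ and $\mathcal T=[0,1+\Delta]$. The process solves
$$dX_u=b(u,X_u)\,du+\sigma(u,X_u)\,dB_u,\qquad u\in\mathcal T,$$
with $X_0$ independent of $B$. The first visit $S$ is uniform on $[0,1]$ and independent of $X$. The second visit $T\in[S,S+\Delta]$ satisfies
$$P(T\ge u\mid X,S=s)=\exp\Big(-\int_s^u\ell_r\,dr\Big),\qquad s\le u\le s+\Delta. \tag{1}$$
A *visit rule* is any progressively measurable functional $\ell_u$ of $S$ and the path up to time $u$ such that
$$\lambda\le\ell_u\le\Gamma\lambda,\qquad \lambda=\eta K. \tag{2}$$
The constants $\eta>0$ and $\Gamma>1$ are fixed. Small $\eta$ means that few visits are early, and $\Gamma$ near one means that the path has little influence. The design of Zhou and Müller corresponds to $\eta=0$.

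We observe $n$ independent copies of $O=(S,X_S,T,X_T)$. Fix $x_0\in\mathbb R$ and $t\in(0,1)$, and assume throughout that $\Delta\le\min(t,1-t)$. The target is $\nu_t=\mathcal L(X_t\mid X_0=x_0)$. For a class $\mathcal P$ of processes, the minimax risk is
$$\mathcal R_n(\mathcal P)=\inf_{\hat\nu}\ \sup_{X\in\mathcal P}\ \sup_{\ell}\ E\,d_W(\hat\nu,\nu_t),$$
where $d_W$ is the 2-Wasserstein distance. A lower bound on $\mathcal R_n$ also applies to the root mean squared error of any simulated $\hat X_t$: take for $\hat\nu$ its law given the data.

### 2.2 The forward recursion under early visits

Let $X_u=X_0+B_u$, with $\ell_u=\lambda$ if $X_u\ge X_S$ and $\ell_u=\Gamma\lambda$ otherwise. Suppose the regression functions are known exactly. If all subjects are used, the one-step variance is $E(T-S)\le\Delta(1-e^{-\eta})/\eta$. The forecast variance is then too small by a fixed factor.

Keeping only the subjects who return on schedule is worse. Let $A$ be the time that $B$ spends below zero during $[0,1]$. By scaling, their mean increment is $c\sqrt\Delta$, where
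$$c=E\{B_1e^{-(\Gamma-1)\eta A}\}\big/E\{e^{-(\Gamma-1)\eta A}\}.$$
Here $c>0$, because $A$ decreases in $B_1$ when the Brownian bridge is held fixed. At a grid time $t$ the bias of the forecast is thus $ct\sqrt K$.

## 3 Estimation

### 3.1 Gaussian processes

Suppose $b(u,x)=a(u)x+a_0(u)$, $\sigma=\sigma(u)$, and $X_0$ is normal. Write $\mu(u)=EX_u$, $V(u)=\mathrm{Var}(X_u)$, $s_*=1-\Delta$ and $\phi(u)=\exp(-\int_{s_*}^ua)$. Then $N_u=\phi(u)\{X_u-\mu(u)\}$ is a martingale. With $\Phi=\phi(0)/\phi(t)$,
$$\nu_t=N\big[\mu(t)+\Phi\{x_0-\mu(0)\},\ V(t)-\Phi^2V(0)\big], \tag{3}$$
and for $s\le u$,
$$v(s,u):=\mathrm{Var}(X_u-X_s)=V(s)+V(u)-2V(s)\phi(s)/\phi(u). \tag{4}$$

First visits determine $\mu$ and $V$. For $\phi$, optional stopping gives $E\{N_S(N_T-N_S)\mid S\}=0$ under every visit rule. This equation expresses $\phi(s)$ through later values of $\phi$, so we solve it backward in time. Starting values come from extreme quantiles, which a bounded selection weight moves only slightly.

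Let $r_n=(\log n/n)^{1/3}$. Split each interval $[k\Delta,(k+1)\Delta)\subset[0,1)$ into $\lceil\Delta/r_n\rceil$ half-open bins of equal width $w$. All estimated functions are constant on bins, and undefined quantities are set to zero.

**Algorithm 1: Backward recursion.**

1. On each bin $I$, let $\hat\mu$ and $\hat V$ be the sample mean and variance of the $X_{S_i}$ with $S_i\in I$.
2. Let $I_*$ be the bin starting at $s_*$, and let $z_n$ be the upper $n^{-1/6}$ quantile of $N(0,1)$. For each bin $J\subset[s_*+\Delta/\log n,1)$, take the increments $X_{T_i}-X_{S_i}$ with $S_i\in I_*$ and $T_i\in J$. Let $d_J$ be the difference between their upper and lower empirical $n^{-1/6}$ quantiles. Put $\hat v=(d_J/2z_n)^2$ on $J$, and $\hat v=0$ on the other bins. For $u\in[s_*,1)$ set
$$\hat\phi(u)=2\hat V(s_*)\big/\{\hat V(s_*)+\hat V(u)-\hat v(u)\}.$$
3. Put $\hat\xi_i=X_{S_i}-\hat\mu(S_i)$ and $\hat\zeta_i=X_{T_i}-\hat\mu(T_i)$. For the bins $I\subset[0,s_*)$, from right to left, obtain the value of $\hat\phi$ on $I$ from the linear equation
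$$\sum_{S_i\in I}\hat\xi_i\{\hat\phi(T_i)\hat\zeta_i-\hat\phi(S_i)\hat\xi_i\}=0.$$
4. Substitute the estimates in (3). Truncate the mean to $[-\sqrt n,\sqrt n]$ and the variance to $[0,n]$.

The algorithm does not use $\eta$ or $\Gamma$, and it never estimates the visit rule.

### 3.2 Non-Gaussian processes

Let $\Theta$ be the set of pairs $\theta=(b,\sigma)$ that satisfy Condition (B1) below. For $j=1,2$, put $W_{\theta,j}(s,x)=E_\theta(X_1^j\mid X_s=x)$ for $s\le1$, and $W_{\theta,j}(s,x)=x^j$ for $s>1$. Define
$$\psi_{\theta,j}(O)=W_{\theta,j}(T,X_T)-W_{\theta,j}(S,X_S).$$
Let $\hat\theta$ minimize over $\Theta$, to within $1/n$, the criterion
$$\max_j\ \sup_\chi\Big|\frac1n\sum_{i=1}^n\chi(S_i,X_{S_i})\,\psi_{\theta,j}(O_i)\Big|. \tag{5}$$
Here $\chi(s,x)$ ranges over the 1-Lipschitz functions that are bounded by one and vanish for $s\ge s_*$. A measurable choice exists because (5) is continuous under locally uniform convergence in the separable set $\Theta$. Sample paths are generated from the SDE with coefficients $\hat\theta$.

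## 4 Theoretical Results

Fix $M\ge15$. Positive constants $c,C,n_0,K_0$ depend only on $M,\eta,\Gamma,t,x_0$, and in Theorem 3 also on $\beta$. In particular they do not depend on $n$ or $K$. Let $\mathcal G$ be the class of Gaussian processes from Section 3.1 that satisfy the following conditions.

**(A1)** The functions $a,a_0,\sigma$ are continuous, with $|a|,|a_0|\le M$ and $M^{-1}\le\sigma^2\le M$.

**(A2)** $|\mu(0)|\le M$ and $M^{-1}\le V(0)\le M$.

These processes satisfy the differentiability and positivity conditions of Zhou and Müller (2023).

**Theorem 1.** *For $n\ge n_0$ there are two processes in $\mathcal G$, with analytic coefficients and standard normal marginals, and a visit rule for each, with the following properties. The two laws of $O$ are within $n^{-2}$ in total variation, while the two targets are at least $c\Delta e^{-\lambda(1-t)}/\log n$ apart in $d_W$. Hence*
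$$\mathcal R_n(\mathcal G)\ge c\,\frac{\Delta e^{-\lambda(1-t)}}{\log n}.$$
*If $K\le n^{1/4}$, then also $\mathcal R_n(\mathcal G)\ge c(Kn\log n)^{-1/3}$.*

The two processes are an Ornstein–Uhlenbeck process and a deterministic time change of it. Their visit rules depend on the path only through the first measurement and the current value. For fixed $K$, all derivatives of the perturbation tend to zero as $n\to\infty$. Bounds on finitely many further derivatives therefore cannot restore a polynomial rate.

**Theorem 2.** *If $n\ge n_0$ and $K\le n^{1/4}$, then*
$$\mathcal R_n(\mathcal G)\le C\Big\{\frac{\Delta e^{-\lambda(1-t)}}{\log n}+K\Big(\frac{\log n}{n}\Big)^{1/3}\Big\}.$$
*For $K\ge K_0$, Algorithm 1 attains this bound.*

Comparing the two theorems gives the following.

**Corollary 1.**

*(i) For every $\varepsilon>0$ and all sufficiently large $n$, uniformly over $K$ with $\lambda(1-t)\le(1/3-\varepsilon)\log n$,*
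$$\mathcal R_n(\mathcal G)\asymp\Delta e^{-\lambda(1-t)}/\log n.$$
*In particular, the minimax rate for fixed $K$ is $1/\log n$.*

*(ii) If $\lambda(1-t)/\log n\to\alpha\in[0,\infty)$, then $\mathcal R_n(\mathcal G)=n^{-\min(\alpha,1/3)+o(1)}$.*

The factor $e^{-\lambda(1-t)}$ is the probability that a Poisson clock with the baseline visit rate stays silent between the forecast horizon and the last entry time. The upper intensity bound $\Gamma\lambda$ affects only the constants.

To remove Gaussianity, fix an integer $\beta\ge1$ and let $\mathcal D_\beta$ be the class defined by the following conditions.

**(B1)** $b$ and $\sigma$ have continuous partial derivatives up to order $2\beta+4$, and $\sigma\ge M^{-1}$. The function $\sigma$ and these derivatives of $\sigma$ are bounded by $M$. The derivatives of $b$ that involve $x$ are bounded by $M$. The function $b$ and its pure time derivatives are bounded by $M(1+|x|)$.

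**(B2)** $EX_0^6\le M$, and each $X_u$, $u\le1$, has a density that is at least $M^{-1}e^{-Mx^2}$.

**Theorem 3.** *Let $\hat X$ and $X^{x_0}$ solve the estimated and the true SDE from $x_0$, driven by a common Brownian motion independent of the data. There is $\gamma=\gamma(M)>0$ such that, for $n\ge n_0$ and uniformly over $\mathcal D_\beta$ and all visit rules,*
$$\Big\{E\sup_{u\le t}|\hat X_u-X^{x_0}_u|^2\Big\}^{1/2}\le C\Big\{e^{-\frac{\beta}{\beta+1}\lambda(1-t)}+Kn^{-\gamma}\Big\}.$$
*Conversely, $\mathcal R_n(\mathcal D_\beta)\ge c\,\Delta^{2\beta+5}e^{-\lambda(1-t)}/\log n$.*

A polynomial rate over $\mathcal D_\beta$ is thus impossible when $K=o(\log n)$, and it is attained when $K\asymp\log n$. In both cases each subject is measured only twice.

## 5 Discussion

Polynomial rates for a fixed schedule do not survive any positive amount of path dependence of the form (2). The obstruction is nevertheless exponentially small when enrollment continues well past the forecast horizon. Exploiting this requires the older subjects, whom a forward recursion with local regression does not use.

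Some gaps remain. The $n^{-1/3}$ terms in Theorems 1 and 2 differ by the factor $K^{4/3}(\log n)^{2/3}$. Theorem 3 does not give consistency for fixed $K$, its exponent $\gamma$ is not optimized, and we have no efficient algorithm for (5). All results assume independent entry times, error-free measurements and no dropout. We have not studied finite sample performance.

# SUPPLEMENTARY MATERIAL

## S.1 Auxiliary Results

Stopping times may use independent randomization. Put $\delta=e^{-\Gamma\eta}$. Given $S=s$, let $\tilde T$ be defined by (1) with $\ell-\lambda$ in place of $\ell$.

**Lemma 1.** *For $s\le u\le s+\Delta$,*
$$P(T\ge u\mid X)=e^{-\lambda(u-s)}P(\tilde T\ge u\mid X).$$
*Given $X$, the law of $\tilde T$ is a mixture, with weights $\delta$ and $1-\delta$, of the point $s+\Delta$ and the law of a stopping time in $[s,s+\Delta]$.*

*Proof.* The identity follows from (1). The process $P(\tilde T<u\mid X)/(1-\delta)$ is adapted, continuous, nondecreasing and at most one on $[s,s+\Delta]$. It defines the required stopping time, with the remaining mass placed at $s+\Delta$. ∎

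**Lemma 2.** *Suppose $C_0\Delta\le\delta/2$ and the finite numbers $m_0\ge\dots\ge m_{K-1}\ge0$ satisfy*
$$m_k\le(1+C_0\Delta)\{(1-\delta)m_k+\delta m_{k+1}\}+\epsilon e^{-\eta k},\qquad k\le K-2. \tag{6}$$
*Then $m_k\le C(m_{K-1}+\epsilon e^{-\eta k})$, where $C$ depends only on $C_0,\delta,\eta$.*

*Proof.* Inequality (6) implies $(\delta-C_0\Delta)m_k\le\delta m_{k+1}+\epsilon e^{-\eta k}$. Hence
$$m_k\le(1+2C_0\Delta/\delta)m_{k+1}+(2/\delta)\epsilon e^{-\eta k}.$$
Iterate, using $(1+2C_0\Delta/\delta)^K\le e^{2C_0/\delta}$, and sum the geometric series. ∎

In the next lemma, primes denote derivatives in $x$.

**Lemma 3.** *Uniformly over $\theta\in\Theta$ and $s\le1$, the functions $W_j=W_{\theta,j}$ have the following properties.*

*(i) They solve the backward equation. The derivatives $\partial_s^i\partial_x^mW_j$ with $2i+m\le2\beta+3$ are continuous and bounded by $C(1+|x|)^C$.*

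*(ii) $W_1',W_1'',W_1'''$ are bounded, and $|W_2'|+|W_2''|\le C(1+|x|)$.*

*(iii) $W_1'\ge c$, and $\varrho=W_2'/W_1'$ satisfies $\varrho'\ge c$.*

*Proof.* Under (B1), the spatial derivatives of the stochastic flow of orders $1,\dots,2\beta+3$ have moments of all orders, bounded uniformly in $x$. One may differentiate under the expectation, and the backward equation holds (Krylov, 1980, Sections 2.8–2.9). Time derivatives are then obtained from that equation. This proves (i) and (ii).

The first derivative of the flow is $\exp(\int b')$ times a stochastic exponential with mean one, so $W_1'\ge e^{-M}$. Put $A=\sigma^2/2$. Both $W_1'$ and $W_2'$ solve
$$\partial_sy+(b+A')y'+Ay''+b'y=0.$$
Their ratio therefore solves $\partial_s\varrho+\tilde b\varrho'+A\varrho''=0$, where $\tilde b=b+A'+2AW_1''/W_1'$ has a bounded derivative. Consequently $y=\varrho'$ has polynomial growth and solves
$$\partial_sy+(\tilde b+A')y'+Ay''+\tilde b'y=0,\qquad y(1,\cdot)=2.$$
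The Feynman–Kac formula gives $y\ge2\exp(-\|\tilde b'\|_\infty)$. ∎

## S.2 Proofs

### S.2.1 Proof of Theorem 1

**Two processes.** For $u\in\mathcal T$ define
$$\rho(u)=\tfrac12(\Gamma-1)\lambda e^{-\lambda(1+\Delta-u)},\qquad\lambda_0=\lambda+\rho,\qquad D(u)=\exp\Big(-\int_u^{1+\Delta}\lambda_0\Big).$$
Then $[\lambda_0-\rho,\lambda_0+\rho]\subset[\lambda,\Gamma\lambda]$, the function $D$ increases, and
$$ce^{-\lambda(1-u)}\le D(u)\le\min\{1,C\rho(u)/\lambda\}.$$
For $0<\epsilon\le c_0/\log n$, with a small $c_0$ chosen below, put
$$h(u)=\epsilon\int_0^uD(r)\sin\{2\pi(t-r)/\Delta\}\,dr,\qquad\kappa_0(u)=u,\qquad\kappa_1(u)=u+h(u).$$
Let $U$ be the stationary solution of $dU=-U\,du+\sqrt2\,dB$. Model $j\in\{0,1\}$ is $X_u=U_{\kappa_j(u)}$. Its coefficients are $a=-\kappa_j'$, $a_0=0$ and $\sigma^2=2\kappa_j'$, so it lies in $\mathcal G$.

We have $h(t)=\epsilon\int_0^\infty\bar D(v)\sin(2\pi v/\Delta)\,dv$, where $\bar D(v)=D(t-v)1\{v\le t\}$ is nonincreasing. Every period of the sine contributes a nonnegative amount. Since $t\ge\Delta$, the first period contributes at least $\epsilon(1-e^{-\eta/2})D(t-\Delta/2)\Delta/\pi$. The two targets have standard deviations $\{1-e^{-2\kappa_j(t)}\}^{1/2}$, so their distance is at least
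$$c\,h(t)\ge c\,\epsilon\Delta e^{-\lambda(1-t)}. \tag{7}$$

**A common candidate for the observed law.** Condition on $S=s$ and $X_s=x$. Let $p_v$ be the density of $N(xe^{-v},1-e^{-2v})$, and write $\dot p_v=\partial_vp_v$. For $0\le v\le\Delta$ put
$$G(v)=\frac{D(s)}{D(s+v)},\qquad H(v)=\int_0^vh'(s+r)G(r)\,dr.$$
Then $G'=-\lambda_0(s+\cdot)G$ and $G\ge\delta$. The integrand defining $H$ is $\epsilon D(s)$ times a sine of period $\Delta$. Hence
$$H(\Delta)=0,\qquad|H(v)|\le\epsilon D(s)v.$$
With $G,H$ evaluated at $v$ and $\lambda_0,h'$ at $s+v$, define the functions of $y$
$$q_1(v)=Gp_{v+H},\qquad q_0(v)=p_v-(1-G)p_{v+H},$$
$$f(v)=G\{\lambda_0p_{v+H}+(1-G)h'\dot p_{v+H}\}.$$
We will use $q_j$ as the density of subjects who have not yet returned in model $j$, and $f$ as the density of early visits in both models. Note that $q_0(\Delta)=q_1(\Delta)$.

Let $P^j_{r,v}$ be the forward transition operator of model $j$ from time $s+r$ to time $s+v$. It shifts the subscripts of $p$ and $\dot p$ by $\kappa_j(s+v)-\kappa_j(s+r)$. Thus
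$$P^0_{r,v}q_0(r)=p_v-\{1-G(r)\}p_{v+H(r)},\qquad P^1_{r,v}q_1(r)=G(r)\,p_{v+H(r)+h(s+v)-h(s+r)}.$$
Since $H'=h'G$, the derivative in $r$ equals $-P^j_{r,v}f(r)$ in both cases. Therefore
$$q_j(v)=p_{\kappa_j(s+v)-\kappa_j(s)}-\int_0^vP^j_{r,v}f(r)\,dr. \tag{8}$$

**Admissible rules.** Put $Q=1+x^2+(y-x)^2/v$. Differentiating the normal density gives
$$|\dot p_{v'}(y)|\le CQ\,p_{v'}(y)/v,\qquad v/2\le v'\le3v/2.$$
Also $1-G(v)\le\Gamma\lambda v$. Let $L$ be a constant. On the set $\{Q\le L\log n\}$, if $c_0L$ is small,
$$\Big|\frac f{q_1}-\lambda_0\Big|\le C\lambda\epsilon D(s+v)Q,\qquad\Big|\frac{q_0}{q_1}-1\Big|=\frac1G\Big|\frac{p_v}{p_{v+H}}-1\Big|\le C\epsilon D(s+v)Q.$$
For sufficiently small $c_0$, it follows on this set that $q_j>0$ and $|f/q_j-\lambda_0|\le\rho(s+v)$.

Define $\ell_j=f/q_j$ on this set and $\ell_j=\lambda$ elsewhere, and evaluate it at $y=X_{s+v}$. This is a visit rule. The remainder $e_j=f-\ell_jq_j$ satisfies
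$$|e_j|\le C\lambda Q(p_v+p_{v+H})1\{Q>L\log n\}.$$
If $x\sim N(0,1)$ and $y\sim p_{v'}$ with $v'\le3v/2$, then $(y-x)/\sqrt v$ is centered normal with variance at most 3. So $Q$ has uniformly exponential tails. Choose $L$ large, and then $c_0$ small, to obtain
$$E\int_0^\Delta\|e_j(v)\|_1\,dv\le Cn^{-3}, \tag{9}$$
where the expectation is over $(s,x)$.

**Comparing the observed laws.** Let $\bar q_j(v)$ be the actual subprobability density of $X_{s+v}$ on $\{T\ge s+v\}$. By (1) and the Markov property, it satisfies (8) with $\ell_j\bar q_j$ in place of $f$. The operators $P^j_{r,v}$ are $L^1$ contractions, so Gronwall's inequality gives
$$\sup_v\|q_j(v)-\bar q_j(v)\|_1\le e^{\Gamma\eta}\int_0^\Delta\|e_j(v)\|_1\,dv.$$
The conditional law of $(T-s,X_T)$ has density $\ell_j\bar q_j$ for $v<\Delta$ and the component $\bar q_j(\Delta)$ at $v=\Delta$. It is therefore within $C\int\|e_j\|_1$ of the signed measure with components $f$ and $q_0(\Delta)=q_1(\Delta)$. This measure does not depend on $j$, and neither does the law of $(S,X_S)$.

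By (9), the two laws of $O$ are within $n^{-2}$ for $n\ge n_0$. The two samples are then within $1/n$. Le Cam's two-point bound and (7), with $\epsilon=c_0/\log n$, prove the first lower bound.

**The second bound.** Take $\ell\equiv\lambda$ and $X_0\sim N(0,1)$. Compare $X_0+B_u$ with $X_0+B_u+\mu(u)$, where $\mu(u)=\omega\Upsilon\{(u-t)/\omega\}$ and $\omega<t$. Here $\Upsilon$ is a fixed smooth function supported in $[-1,1]$, with $\Upsilon(0)>0$ and $|\Upsilon'|\le1$. The targets differ by $\omega\Upsilon(0)$.

We have $\int\{\mu(s+v)-\mu(s)\}^2ds\le C\omega\min(v,\omega)^2$. The Kullback–Leibler divergence for one subject is therefore at most
$$C\omega^3+C\omega\Big\{\frac{\omega^2}{\Delta}+\lambda\int_0^\Delta\frac{\min(v,\omega)^2}{v}\,dv\Big\}\le CK\omega^3\log(e/\omega).$$
For $\omega=c(Kn\log n)^{-1/3}$ with small $c$, this is at most $1/(2n)$. Pinsker's inequality and Le Cam's bound finish the proof. ∎

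### S.2.2 Proof of Theorem 2

Under (A1) and (A2), the functions $\mu,V,\phi,v$ are uniformly Lipschitz, $V\asymp\phi\asymp1$, and $v(s,u)\asymp u-s$. Since $K\le n^{1/4}$, we have $w\asymp r_n$ and $Kr_n\le n^{-1/13}$ for large $n$. The events used below hold simultaneously with probability at least $1-C/n$. Their complement contributes $O(n^{-1/2})$ to the risk, by the truncation in Step 4.

**Step 1.** Each bin contains at least $nw/2$ first visits. The variable $\sup_u|X_u|$ is uniformly sub-Gaussian. Bernstein's inequality and a union bound give
$$\|\hat\mu-\mu\|_\infty+\|\hat V-V\|_\infty\le Cr_n.$$

**Step 2.** Fix a bin $J\subset[s_*+\Delta/\log n,1)$. The event $\{S\in I_*,T\in J\}$ has probability at least $\delta\lambda w^2$. So it occurs for at least $cn^{1/3}$ subjects, all of whom return early.

Given $(S,T)=(s,u)$ in this cell, the law of $X$ has a density proportional to $\ell_u\exp(-\int_s^u\ell)$ with respect to its unconditional law. This density lies in $[\delta/\Gamma,\Gamma/\delta]$. The tail probabilities of the increment are therefore within constant factors of those of $N\{\mu(u)-\mu(s),v(s,u)\}$.

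Let $\bar\mu$ and $\bar v$ be this mean and variance at $(s_*,\inf J)$. Over the cell they change by $O(w)$, while $\bar v\ge c\Delta/\log n$ and $z_n^2\asymp\log n$. The thresholds
$$y_\pm=\bar\mu+\bar v^{1/2}(z_n\pm C_1/z_n)$$
thus have standardized values $z_n\pm C_1/z_n+o(1/z_n)$, uniformly over the cell. For a large constant $C_1$, Mills' ratio shows that the exceedance probability is at most $n^{-1/6}/2$ at $y_+$ and at least $2n^{-1/6}$ at $y_-$. By Chernoff's bound, the upper empirical quantile lies in $[y_-,y_+]$ except with probability $2\exp(-cn^{1/6})$.

The lower quantile is handled in the same way, so $\hat v=\bar v\{1+O(1/\log n)\}$ on $J$. On the remaining bins of $[s_*,1)$ we have $v(s_*,u)\le C\Delta/\log n$. Put $g=\hat\phi/\phi$. By (4),
$$e_*:=\sup_{s_*\le u<1}|g(u)-1|\le C\Delta/\log n. \tag{10}$$

For $K<K_0$, apply Step 2 on every interval $[k\Delta,(k+1)\Delta)$ and multiply the estimated ratios. This estimates $\Phi$ with error $O(1/\log n)$, which proves the theorem in that case. From now on let $K\ge K_0$.

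**Step 3: sampling error.** Put $\xi=X_S-\mu(S)$ and $\zeta=X_T-\mu(T)$. Condition on which bin contains each $S_i$, and fix a bin $I\subset[0,s_*)$. The values of $\hat\phi$ to the right of $I$ depend only on subjects who enter to the right of $I$. They are therefore independent of the subjects who enter in $I$.

Condition on these values. Apply Bernstein's inequality to the averages over $S_i\in I$ of
$$\xi\zeta\hat\phi(T)1\{T\notin I\},\qquad\xi\zeta1\{T\in I\},\qquad\xi^2,\qquad|\xi|+|\zeta|.$$
The deviations are at most $Cr_n\|\hat\phi\|_\infty$ for the first average and $Cr_n$ for the others. Replacing $\mu$ by $\hat\mu$ adds errors of the same order.

The second average is $O(Kr_n)$ and the third is at least $c$. Hence the equation in Step 3 has a unique solution. For a new subject, with $\hat\phi$ held fixed,
$$\big|E[\xi\{\hat\phi(T)\zeta-\hat\phi(S)\xi\}\mid S\in I]\big|\le Cr_n\|g\|_\infty. \tag{11}$$

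**Step 3: propagation.** Given $S=s$, let $Z_u=N_sN_u/EN_s^2$ for $u\ge s$. This is a martingale with mean one. The conditional expectation in (11), taken at $S=s$, equals $\phi(s)V(s)\,E[Z_T\{g(T)-g(s)\}]$.

The function $g$ is right-continuous and of bounded variation. Define
$$\tilde g(u)=-\int_{(u,1)}e^{-\lambda r}\,dg(r).$$
Optional stopping and Lemma 1 give
$$\begin{aligned}
E[Z_T\{g(T)-g(s)\}]&=\int_{(s,s+\Delta]}E[Z_u1\{T\ge u\}]\,dg(u)\\
&=e^{\lambda s}\int_{(s,s+\Delta]}E[Z_u1\{\tilde T\ge u\}]\,d\tilde g(u)\\
&=e^{\lambda s}\big[E\{Z_{\tilde T}\tilde g(\tilde T)\}-\tilde g(s)\big].
\end{aligned}\tag{12}$$
The negative part of a product $xy$ is at most $(x-y)^2/4$. Every stopping time $\tau\in[s,s+\Delta]$ therefore satisfies
$$E|Z_\tau|\le1+\frac{E(N_\tau-N_s)^2}{2EN_s^2}\le1+C_0\Delta.$$

Let $m_k=\sup_{k\Delta\le u<1}|\tilde g(u)|$, and suppose $I\subset[k\Delta,(k+1)\Delta)$. The mixture in Lemma 1 yields, for $s\in I$,
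$$|E\{Z_{\tilde T}\tilde g(\tilde T)\}|\le(1+C_0\Delta)\{(1-\delta)m_k+\delta m_{k+1}\}.$$
By (11) and (12), a weighted average over $I$ of $E\{Z_{\tilde T}\tilde g(\tilde T)\}-\tilde g(s)$, with positive weights, is at most $Cr_n\|g\|_\infty e^{-\eta k}$ in absolute value. Since $\hat\phi$ is constant on $I$, the oscillation of $\tilde g$ on $I$ obeys the same bound.

Thus (6) holds with $\epsilon=Cr_n\|g\|_\infty$. Integration by parts gives $m_{K-1}\le Ce^{-\lambda}e_*$. Choose $K_0\ge2C_0/\delta$. Lemma 2 then shows that
$$|\tilde g(u)|\le C\big(e^{-\lambda}e_*+r_n\|g\|_\infty e^{-\lambda u}\big).$$
A second integration by parts gives, for $u<1$,
$$|g(u)-g(0)|=\Big|e^{\lambda u}\tilde g(u)-\tilde g(0)-\lambda\int_0^ue^{\lambda r}\tilde g(r)\,dr\Big|\le C\big\{e^{-\lambda(1-u)}e_*+Kr_n\|g\|_\infty\big\}.$$
Together with (10) and $Kr_n\to0$, this implies $\|g-1\|_\infty\le1/2$ for large $n$.

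**Step 4.** The estimate of $\Phi$ is $\Phi g(0)/g(t)$. Its error is therefore at most $C\{\Delta e^{-\lambda(1-t)}/\log n+Kr_n\}$. The variance in (3) is at least $ct$, so the same bound holds for $d_W$. ∎

### S.2.3 Proof of Theorem 3

**Lower bound.** The function $h$ in Section S.2.1 satisfies $|h^{(i+1)}|\le C_i\epsilon K^i$. With $\epsilon=c\Delta^{2\beta+4}/\log n$, both processes belong to $\mathcal D_\beta$. That proof applies to this smaller $\epsilon$, and (7) gives the claim.

**Sampling error.** Let $P$ be the law of $O$ and $P_n$ its empirical version. By Lemma 3, every function $f=\chi\psi_{\theta,j}$ satisfies
$$|f(o)-f(o')|\le C(1+|o|^2+|o'|^2)|o-o'|.$$
Hence
$$\sup_f|P_nf-Pf|\le C(1+P_n|o|^4+P|o|^4)^{1/2}d_W(P_n,P).$$
For laws on $\mathbb R^4$ with bounded sixth moment, Theorem 1 of Fournier and Guillin (2015) gives $Ed_W^2(P_n,P)\le Cn^{-1/2}\log(1+n)$. So the supremum has expectation at most $Cn^{-1/5}$.

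At the true coefficients, $Pf=0$ by optional stopping. The definition of $\hat\theta$ and Markov's inequality now show that, with probability at least $1-Cn^{-1/10}$,
$$\max_j\sup_\chi|P(\chi\psi_{\hat\theta,j})|\le n^{-1/10}. \tag{13}$$
Work on this event and hold $\hat\theta$ fixed. We may assume $K\le n^{1/150}$, since otherwise the bound is trivial for $\gamma\le1/150$.

**A discounted residual.** Let $\mathcal A=\partial_s+b\partial_x+\frac12\sigma^2\partial_x^2$ be the true space-time generator. With $W_j=W_{\hat\theta,j}$, put
$$\varphi_j=\mathcal AW_j=(b-\hat b)W_j'+\tfrac12(\sigma^2-\hat\sigma^2)W_j''. \tag{14}$$
Fix $j$ and omit it from the notation. Define
$$\tilde g(s,x)=E_{s,x}\int_s^1e^{-\lambda u}\varphi(u,X_u)\,du,$$
where $E_{s,x}$ refers to the true diffusion started from $x$ at time $s$.

Since $|\varphi|\le C(1+x^2)$, we have $|\tilde g(s,x)|\le C\Delta e^{-\lambda s}(1+x^2)$. Let $s,s'\in[k\Delta,(k+1)\Delta]$ and $|s-s'|,|x-x'|\le w\le1$. Mean square continuity of the solution in its starting point gives
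$$|\tilde g(s,x)-\tilde g(s',x')|\le Ce^{-\eta k}(1+|x|)^Cw^{1/2}. \tag{15}$$
For $s\le s_*$, Itô's formula, Lemma 1 and the strong Markov property give
$$E(\psi_{\hat\theta}\mid S=s,X_s=x)=e^{\lambda s}\big[\tilde g(s,x)-E\{\tilde g(\tilde T,X_{\tilde T})\mid S=s,X_s=x\}\big]. \tag{16}$$

**Propagation.** Put $\Xi(s,x)=\exp\{\frac14e^{-C_1s}(1+x^2)\}$. For large $C_1=C_1(M)$, direct differentiation shows that $\mathcal A\Xi\le0$ and $\mathcal A\Xi^4\le0$. Both functions are therefore supermartingales along $X$ started from a point. Let
$$m_k=\sup_{k\Delta\le s\le1,\ x\in\mathbb R}|\tilde g(s,x)|/\Xi(s,x).$$
These numbers are finite, and $m_{K-1}\le C\Delta e^{-\lambda}$. For $s\in[k\Delta,(k+1)\Delta]$ and $k\le K-2$, Lemma 1 bounds the last expectation in (16), in absolute value, by
$$\Xi(s,x)\{(1-\delta)m_k+\delta m_{k+1}\}.$$

Set $w=n^{-1/50}$ and $x_n^2=\log(1/w)/(2M)$. Suppose first that $|x|\le x_n$. Choose a square of side $w$ that contains $(s,x)$ and lies in $[k\Delta,(k+1)\Delta]\times\mathbb R$. Let $\chi$ be the distance to its complement. Condition (B2) gives $P\chi\ge cw^3e^{-2Mx_n^2}=cw^4$.

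By (13), the $\chi$-weighted average of (16) is then at most $Cw$ in absolute value. Over the square, $\Xi$ changes by a factor of at most $\exp(Cw\log n)$, which is at most $1+\delta\Delta/2$ for large $n$. Combining these facts with (15),
$$\frac{|\tilde g(s,x)|}{\Xi(s,x)}\le(1+\delta\Delta/2)\{(1-\delta)m_k+\delta m_{k+1}\}+Cw^{1/3}e^{-\eta k}.$$
For $|x|>x_n$, the ratio is at most $Ce^{-\eta k}(1+x^2)e^{-cx^2}$, with $c$ depending only on $M$. Thus (6) holds with $C_0=\delta/2$ and $\epsilon=Cn^{-2\gamma}$, for some $\gamma=\gamma(M)\in(0,1/300]$. By Lemma 2,
$$m_k\le C(\Delta e^{-\lambda}+n^{-2\gamma}e^{-\eta k}). \tag{17}$$

**Recovering the coefficients.** Fix $s\le t$ and $x$. For $0\le v\le\Delta$, let
$$F(v)=E_{s,x}\int_s^{s+v}\varphi(u,X_u)\,du.$$
The Markov property gives $dF(v)=-e^{\lambda(s+v)}\,d\{E_{s,x}\tilde g(s+v,X_{s+v})\}$. Integrating by parts and using (17),
$$|F(v)|\le C\omega\,\Xi(s,x),\qquad\omega=\Delta e^{-\lambda(1-t)}+n^{-2\gamma}.$$
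By Dynkin's formula and Lemma 3,
$$|F^{(\beta+1)}(v)|=|E_{s,x}\mathcal A^\beta\varphi(s+v,X_{s+v})|\le C\,\Xi(s,x).$$
Taylor's theorem and the equivalence of norms on polynomials of degree $\beta$ imply, for $0<d\le\Delta$,
$$|F'(0)|\le C\big(d^{-1}\|F\|_\infty+d^\beta\|F^{(\beta+1)}\|_\infty\big).$$
Take $d=\min(\Delta,\omega^{1/(\beta+1)})$. Since $F'(0)=\varphi(s,x)$, we obtain for $j=1,2$
$$|\varphi_j(s,x)|\le C\epsilon_n\Xi(s,x),\qquad\epsilon_n=e^{-\frac\beta{\beta+1}\lambda(1-t)}+Kn^{-\gamma}.$$

With $\varrho=W_2'/W_1'$, equation (14) gives
$$\varphi_2-\varrho\varphi_1=\tfrac12(\sigma^2-\hat\sigma^2)\varrho'W_1'.$$
Lemma 3 now bounds $\sigma^2-\hat\sigma^2$, and (14) with $j=1$ then bounds $b-\hat b$. For $s\le t$,
$$|b-\hat b|+|\sigma-\hat\sigma|\le C\epsilon_n(1+|x|)\,\Xi\le C\epsilon_n\Xi^2.$$

The estimated coefficients are uniformly Lipschitz in $x$. By Doob's and Gronwall's inequalities, conditionally on the data,
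$$E\sup_{u\le t}|\hat X_u-X_u^{x_0}|^2\le C\epsilon_n^2\int_0^tE\,\Xi^4(u,X^{x_0}_u)\,du\le C\epsilon_n^2.$$
When (13) fails, the left side is still bounded by a constant. That event adds at most $Cn^{-1/10}\le C\epsilon_n^2$ to the mean squared error. ∎
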